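# OPTIMAL SEQUENTIAL SEARCH: THE PRIORS FOR WHICH THE MOST-INVITING STRATEGY IS ALWAYS OPTIMAL

Claude

*Autonomous unpublished manuscript*

A random number $n$ of objects is hidden multinomially in $m$ boxes with random probabilities $\pi$, and one object must be found at least expected cost. We determine the joint laws of $(n,\pi)$ for which the most-inviting strategy is optimal for all costs and detection probabilities. For $m\ge3$ this happens exactly when all objects share one box, or when the box counts are independent mixed Poisson variables conditioned not to be all zero. For $m=2$ the classical interchange condition, required for all detection probabilities, is necessary as well as sufficient. It holds when $n$ is independent of $\pi$ and has a log-concave generating function. The conjecture of Assaf and Zamir on a Dirichlet prior with an independent positive Poisson $n$ is therefore true for two boxes and false for every $m\ge3$.

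## 1. Introduction.

Let $n\ge1$ objects be hidden in $m\ge2$ boxes. The integer $n$ and the probability vector $\pi=(\pi_1,\dots,\pi_m)$ have a known joint law. Given $(n,\pi)$, the vector $X=(X_1,\dots,X_m)$ of box counts is multinomial with these parameters. We assume throughout that $P(\pi_i>0)>0$ for every $i$. No moment condition is placed on $n$.

A search of box $i$ costs $c_i>0$ and detects each object there, independently, with probability $\alpha_i\in(0,1)$. A strategy is a sequence of boxes, followed until the first detection. It is *optimal* if it minimizes the expected total cost. It is *most inviting* if each of its searches maximizes the current probability of a detection per unit cost. We say that the most-inviting strategy is *universally optimal* for a law of $(n,\pi)$ if, for every $(\alpha,c)$, at least one most-inviting strategy is optimal. It will turn out that all of them are then optimal.

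For $n=1$ and known $\pi$, universal optimality goes back to Blackwell (see [1]). Smith and Kimeldorf [10] proved it for known $\pi$ when $n$ is $pp(\lambda)$, that is, Poisson conditioned to be positive, and they obtained a converse for $m\ge3$. Assaf and Zamir [1] made $\pi$ random. They proved universal optimality under any prior when $n=1$, and when $m=2$ and $n$ is fixed. In [2] they showed that it can fail for two boxes and random $n$, and gave a sufficient condition on the law of $n$; see also Sharlin [9]. For related problems with dependent binary tests there are bounds on the loss of greedy rules [4], [5], [7]. Choi [3] characterizes the optimality of index rules in a different search model.

The paper [1] ends by asking for which joint laws of $(n,\pi)$ the most-inviting strategy is optimal. It conjectures that a Dirichlet $\pi$ with a $pp(\lambda)$ number of objects is such a law. We answer the question in the sense of universal optimality. Two types of law appear.

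**Type A.** With probability one, all the objects lie in a single box.

**Type B.** $X$ is distributed as $Y$ given $Y\ne0$, where $Y_1,\dots,Y_m$ are independent and each $Y_i$ is mixed Poisson (Poisson with a random mean $\Lambda_i\ge0$).

In Section 2 we prove that for $m\ge3$ universal optimality holds for these two types and no others (Theorem 1). The mixing laws in Type B can be chosen freely, so the theorem gives an infinite-dimensional family of solvable Bayesian problems. Corollary 1 lists the cases in which $n$ and $\pi$ are independent. For $m=2$ we extend the theorem of [1] to every $n$ that is independent of $\pi$ and has a log-concave generating function (Theorem 2). We then give an exact criterion for arbitrary joint laws (Theorem 3).

The examples in Section 3 settle the conjecture. They also show that the most-inviting strategy can fail to be optimal when all costs are equal, a second question left open in [1].

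## 2. Results for an arbitrary joint prior.

Put $\beta_i=1-\alpha_i$ and
$$G(z)=E\prod_i z_i^{X_i}=E(\pi\cdot z)^n .$$
A *state* $k\in\mathbb Z_+^m$ records how often each box has been searched, and $e_i$ is the $i$th unit vector. The probability that all the searches in $k$ fail is $Q(k)=G(\beta_1^{k_1},\dots,\beta_m^{k_m})$. Let
$$d_i(k)=Q(k)-Q(k+e_i)=E\Big[(1-\beta_i^{X_i})\prod_j\beta_j^{k_jX_j}\Big].\tag{1}$$
These are real-analytic functions of $\beta\in(0,1)^m$. A box is most inviting at $k$ when it maximizes the *index* $I_i(k)=d_i(k)/c_i$. From (1),
$$d_i(k+e_j)\le d_i(k),\qquad d_i(k+e_i)\le\beta_i\,d_i(k).\tag{2}$$
Since $P(X_i=n)=E\pi_i^n>0$, we also have
$$d_i(k)\ge E\big[\beta_i^{k_in}(1-\beta_i^n);\,X_i=n\big]>0.\tag{3}$$
This lower bound does not involve $\beta_j$ or $k_j$ for $j\ne i$.

A strategy $S=(s_1,s_2,\dots)$ passing through the states $0=k^0,k^1,\dots$ has expected cost $C(S)=\sum_t c_{s_t}Q(k^{t-1})$. Searching the boxes cyclically has finite cost. By (3), any strategy of finite cost searches every box infinitely often. Suppose a strategy searches $i$ and then $j$ from state $k$. Interchanging these two searches changes only two terms of the sum, and saves
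$$c_id_j(k)-c_jd_i(k)=c_ic_j\,[I_j(k)-I_i(k)].\tag{4}$$

The first lemma is the interchange argument of Blackwell, as used in [10] and in [1, Lemma 2].

**LEMMA 1.** *Fix $\alpha$, and suppose that*
$$\frac{d_i(k+e_l)}{d_i(k)}\ge\frac{d_j(k+e_l)}{d_j(k)}\quad\text{for all } k \text{ and all } i,j,l \text{ with } l\ne i.\tag{5}$$
*Then, for every $c$, every most-inviting strategy is optimal.*

PROOF. Let $S$ be most inviting and let $S'$ have finite cost. By (5), a most-inviting box remains so until it is searched. By (4), the first occurrence of $s_1$ in $S'$ can therefore be moved to the front without raising the cost. Do the same with $s_2,s_3,\dots$. It follows that every partial sum of $C(S)$ is at most $C(S')$. □

For the converse we measure the overlap between searches of two different boxes by
$$\theta_{pq}(k)=\frac{d_q(k)-d_q(k+e_p)}{d_p(k)\,d_q(k)}.$$
This quantity is nonnegative and symmetric in $p,q$. Omitting the argument $k$, we have
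$$d_q(k+e_p)/d_q=1-d_p\theta_{pq}\in(0,1].$$

**LEMMA 2.** *Suppose that at some state three boxes have distinct values of $d$, and that their three overlaps are not all equal. Then they can be labelled $p,q,r$ so that $L_q<\min(1,L_p)$, where*
$$L_p=\frac{1-d_p\theta_{pq}}{1-d_p\theta_{pr}},\qquad L_q=\frac{1-d_q\theta_{pq}}{1-d_q\theta_{qr}}.$$

PROOF. If the smallest overlap occurs only once, label the boxes so that $\theta_{qr}<\theta_{pq}\le\theta_{pr}$. Then $L_q<1\le L_p$.

Otherwise label them so that $\theta_{pr}=\theta_{qr}=a<b=\theta_{pq}$ and $d_p<d_q$. Then $1-L_s=d_s(b-a)/(1-d_sa)$ for $s=p,q$, so $L_q<L_p<1$. □

The next lemma is the main step. We choose costs that lead every most-inviting strategy to a prescribed state and make it err there. This is done only for detection probabilities close to 1, and analyticity supplies the rest.

**LEMMA 3.** *Suppose that for a dense set of $(\alpha,c)$ some most-inviting strategy is optimal. Let $i,j,l$ be distinct, and let $k\in\{0,1\}^m$ have $k_i=k_j=0$. Then, for all $\beta\in(0,1)^m$,*
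$$\theta_{ij}(k)=\theta_{il}(k)=\theta_{jl}(k).\tag{6}$$

PROOF. Let $T=\{i,j,l\}$ and $\omega=\frac12\min_sP(X_s=n)$. By (3), $d_s(x)\ge\omega$ whenever $x_s=0$ and $\beta_s\le\frac12$. Also by (3), there is $\eta\in(0,\omega]$ such that $d_l(x)\ge\eta$ whenever $x_l\le1$ and $\omega^2/16<\beta_l<\omega^2/8$. Define the nonempty open set
$$U=\{\beta:\ \omega^2/16<\beta_l<\omega^2/8,\quad 0<\beta_s<\eta^4/8\ \text{ for } s\ne l\}.$$

The function $d_i(k)$ is strictly decreasing in $\beta_i$, while $d_j(k)$ and $d_l(k)$ do not depend on $\beta_i$. The same holds with $i$ and $j$ exchanged. So these three numbers are distinct on a dense subset of $U$. By continuity and analyticity, it suffices to prove (6) on that subset.

Suppose that (6) fails at such a $\beta$. For $s\in T$ put
$$\sigma_s=d_s\Big(k+\sum_{t\in T\setminus\{s\}}e_t\Big)\Big/d_s(k).$$
Then $\omega\le\sigma_i,\sigma_j\le1$ and $\eta\le\sigma_l\le1$. The definition of $U$ gives
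$$4\beta_s<\sigma_t\sigma_u\quad\text{whenever }\{s,t,u\}=T.\tag{7}$$

*Costs in $T$.* Label $T$ as $p,q,r$ by Lemma 2. Set $L=\min(1,L_p)$ and $y=1-d_p\theta_{pq}$, so that $\sigma_q\le y\le L$. Choose $w$ with $\max(L_q,L/2)<w<L$. For $0<\varepsilon<1$ let
$$c_p=d_p/(1+\varepsilon),\qquad c_q=d_q,\qquad c_r=d_r/w.$$
We compare the indices within $T$, using (2) and (7).

- At $k$ we have $I_p=1+\varepsilon>I_q=1>I_r=w$.
- At $k+e_p$ we have $I_q=y$, while $I_r=wy/L_p<y$ and $I_p\le2\beta_p<\sigma_q\le y$.
- At $k+e_p+e_q$ we have $I_r=w\sigma_r>L\sigma_r/2\ge\sigma_q\sigma_r/2$, while $I_q\le\beta_qL<L\sigma_r/2$ and $I_p\le2\beta_p<\sigma_q\sigma_r/2$.

So within $T$ the successive choices from $k$ are $p,q,r$. Each choice is strict and has index greater than $\eta^2/2$.

This order can be improved. For $\varepsilon=0$, the orders $p,q,r$ and $q,p,r$ cost the same by (4). The order $q,r,p$ is strictly cheaper than both, because $I_r/I_p=w/L_q>1$ at $k+e_q$. Fix $\varepsilon>0$ so small that $q,r,p$ is still strictly cheaper than $p,q,r$.

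*Costs outside $T$.* At every state, the indices of $i$ and $j$ are below $2/\omega$ and that of $l$ is below $2/\eta$.

If $s\notin T$ and $k_s=0$, take $c_s=4/\eta^2$. The index of such a box is always below $\eta^2/2$.

If $s\notin T$ and $k_s=1$, take $c_s=\eta^2/4$. Until its first search such a box has index at least $4\omega/\eta^2>2/\eta$. Afterwards its index is at most $4\beta_s/\eta^2<\eta^2/2$. Every most-inviting strategy therefore begins by searching each of these boxes once.

If $k_l=0$, the strategy has now reached $k$. If $k_l=1$, it has reached $k-e_l$. Note that $I_l(k)>\omega/2$: this is clear unless $l=r$, and in that case $q\in\{i,j\}$ and $w>\sigma_q/2$. Hence
$$I_l(k-e_l)\ge I_l(k)/\beta_l>4/\omega,$$
and $l$ is searched next.

Thus every most-inviting strategy reaches $k$ and continues with $p,q,r$, so none is optimal. This conclusion rests on finitely many strict inequalities between continuous functions of $(\alpha,c)$. It therefore holds on a nonempty open set, contrary to the hypothesis. □

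**REMARK 1.** The test on three boxes resembles the local test for gross substitutes in [8]. There, the extreme value among three pairwise interactions must be attained twice. Here the second case of Lemma 2 forces all three to agree.

**LEMMA 4.** *Let $m\ge3$ and assume the conclusion of Lemma 3. Then either $X$ is of Type A, or $X$ is distributed as $Y$ given $Y\ne0$, where the $Y_i$ are independent and $0<P(Y_i=0)<1$.*

PROOF. The function $\theta_{ij}(0)$ depends only on $(\beta_i,\beta_j)$. By (6) it depends on neither variable and has the same value $\theta\ge0$ for all pairs. Put $u_i(z_i)=1-Ez_i^{X_i}$ and $g_i=1-\theta u_i$, and define
$$H(z)=\begin{cases}1-\sum_iu_i(z_i),&\theta=0,\\[2pt] 1-\theta^{-1}+\theta^{-1}\prod_ig_i(z_i),&\theta>0.\end{cases}$$
We show that $G(z)=H(z)$ on $(0,1]^m$, by induction on the size of $J=\{s:z_s<1\}$. For $|J|\le2$ this follows from the definitions of $u_i$ and $\theta$.

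For $|J|\ge3$, pick distinct $i,j,l\in J$. Take $\beta_s=z_s$ for $s\in J$, and let $k$ be the indicator of $J\setminus\{i,j\}$. The first equality in (6) says that
$$d_j(k+e_i)\,d_l(k)=d_l(k+e_i)\,d_j(k).$$
The differences formed from $H$ satisfy the same identity, by the sum or product form of $H$. Apart from $Q(k+e_i+e_j)=G(z)$, every value of $Q$ in this identity involves a proper subset of $J$, and so agrees with the corresponding value of $H$. Since $d_l(k)>0$, it follows that $G(z)=H(z)$.

If $\theta=0$, the power series $G$ has no mixed terms, and $X$ is of Type A.

Let $\theta>0$. Then $g_i(1)=1$, and the nonconstant coefficients of $g_i$ are nonnegative and not all zero. For $j\ne i$,
$$g_i(0)\,P(X_j>0)=P(X_i=0,\ X_j>0)\ge P(X_j=n)>0.$$
So $g_i$ is a probability generating function with $0<g_i(0)<1$. Finally, $G(0)=0$ gives $\theta=1-\prod_ig_i(0)$. Thus $H$ is the generating function of the conditioned law in the statement. □

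The fact that $X$ is a mixture of multinomials restricts the laws of the $Y_i$.

**LEMMA 5.** *In the second case of Lemma 4, each $Y_i$ is mixed Poisson.*

PROOF. It suffices to treat $Y_1$. Put $\mu_i(a)=a!\,P(Y_i=a)$, so that $\mu_i(a)\le a!$. For $x\ne0$, with $|x|=\sum_i x_i$ and $\pi^x=\prod_i\pi_i^{x_i}$, the multinomial formula gives
$$\prod_i\mu_i(x_i)=P(Y\ne0)\,|x|!\,E[\pi^x;\ n=|x|].\tag{8}$$
Hence there are finite measures $\rho_N$ on the simplex such that
$$\mu_1(a)\mu_2(b)=\int\pi_1^a\pi_2^b\,d\rho_{a+b},\qquad a+b\ge1.\tag{9}$$
The left side is positive for some $a,b\ge1$. Then $\rho_{a+b}$ charges $\{\pi_1\pi_2>0\}$, so $\mu_1$ and $\mu_2$ are positive on $\{0,\dots,a+b\}$. Repeating the argument shows that they are positive everywhere.

Let $\delta_i(a)=\log[\mu_i(a+1)\mu_i(a-1)/\mu_i(a)^2]$. The Cauchy–Schwarz inequality in (9) gives $\delta_1(a)+\delta_2(b)\ge0$ for all $a,b\ge1$. Since $\log\mu_1(a)\le a\log a$, we have $\inf_a\delta_1(a)\le0$. Therefore $\delta_2\ge0$.

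For each $K$ there are arbitrarily late runs of $K$ consecutive integers on which $\delta_2<1/K$. Otherwise $\log\mu_2$ would grow at least quadratically. We can thus choose $N_t\to\infty$ with $\delta_2(N_t-s)\to0$ for every fixed $s\ge1$. With $r_t=\mu_2(N_t)/\mu_2(N_t-1)$, this gives
$$r_t^a\,\mu_2(N_t-a)/\mu_2(N_t)\to1\qquad\text{for each } a\ge0.$$

Consider the image of the measure $\pi_2^{N_t}\,d\rho_{N_t}/\mu_2(N_t)$ under the map $\pi\mapsto r_t\pi_1/\pi_2$. By (9), for $a<N_t$ its $a$th moment is $\mu_1(a)\,r_t^a\mu_2(N_t-a)/\mu_2(N_t)$, which tends to $\mu_1(a)$. Convergence of all moments gives tightness and uniform integrability. So a weak limit point $\zeta$ on $[0,\infty)$ has moments $\mu_1(a)$. Thus
$$P(Y_1=a)=\int e^{-v}\frac{v^a}{a!}\;e^v\,d\zeta(v).$$
Summing over $a$ shows that $e^v\,d\zeta(v)$ is a probability measure. □

**THEOREM 1.** *Let $m\ge3$. For any joint law of $(n,\pi)$ the following are equivalent.*

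(a) *For every $(\alpha,c)$, every most-inviting strategy is optimal.*

(b) *For a dense set of $(\alpha,c)$, some most-inviting strategy is optimal.*

(c) *$X$ is of Type A or of Type B.*

*In Type B, let $g_i$ be the generating function of $Y_i$. The optimal rule then searches at state $k$ a box that maximizes*
$$\frac1{c_i}\left[1-\frac{g_i(\beta_i^{k_i+1})}{g_i(\beta_i^{k_i})}\right].\tag{10}$$

PROOF. Clearly (a) implies (b), and (b) implies (c) by Lemmas 3–5. To obtain (a) from (c) we verify (5).

In Type A, $d_i(k)$ depends on $k$ only through $k_i$, so (5) follows from (2).

In Type B, $I_i(k)$ equals (10) times the common factor $\prod_jg_j(\beta_j^{k_j})/P(Y\ne0)$. Expression (10) depends on $k$ only through $k_i$. It is nonincreasing in $k_i$, because the Cauchy–Schwarz inequality gives $g_i(\beta_i^{a+1})^2\le g_i(\beta_i^a)\,g_i(\beta_i^{a+2})$. So (5) holds. □

**REMARK 2.** Any independent $\Lambda_i\ge0$ with $P(\Lambda_i>0)>0$ give a Type B model. Put $\Lambda=\sum_i\Lambda_i$ and reweight their joint law in proportion to $1-e^{-\Lambda}$. Then let $\pi_i=\Lambda_i/\Lambda$, and let $n$ be conditionally $pp(\Lambda)$.

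**REMARK 3.** In Type B, $n$ takes every positive value. So for $m\ge3$ and fixed $n\ge2$, universal optimality holds only if $\pi$ is almost surely a vertex of the simplex. For fixed $n$, this trivial case is the only addition to the two theorems of [1].

**COROLLARY 1.** *Let $m\ge3$ and let $n$ be independent of $\pi$. The most-inviting strategy is universally optimal if and only if one of the following holds.*

(i) *$n=1$ almost surely.*

(ii) *$\pi$ is almost surely a vertex of the simplex.*

(iii) *$\pi$ is degenerate and $n$ is $pp(\lambda)$ for some $\lambda>0$.*

(iv) *$\pi$ is Dirichlet$(\nu_1,\dots,\nu_m)$ and, for $\nu=\sum_i\nu_i$ and some $\xi\in(0,1)$,*
$$P(n=N)\propto\Gamma(\nu+N)\,\xi^N/N!,\qquad N\ge1.$$

PROOF. Type A means that $E\sum_i\pi_i^n=1$. Under independence this is (i) or (ii).

Case (iii) is of Type B with Poisson $Y_i$. Case (iv) is of Type B with the negative binomial generating functions $g_i(z)=[(1-\xi)/(1-\xi z)]^{\nu_i}$. Both facts are standard (see [6]) and can be read from (8).

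Conversely, assume Type B and put $r_i(a)=\mu_i(a+1)/\mu_i(a)>0$. By (8), independence, and the identity $\sum_iE\pi^{x+e_i}=E\pi^x$, the sum $\sum_ir_i(x_i)$ depends only on $|x|$ for $x\ne0$. Comparing $x+e_i$ with $x+e_j$ gives
$$r_i(a+1)-r_i(a)=r_j(b+1)-r_j(b)\qquad(i\ne j;\ a,b\ge0).$$
Hence $r_i(a)=r_i(0)+\xi a$ with a common $\xi\ge0$, and
$$P(Y_i=a+1)/P(Y_i=a)=(r_i(0)+\xi a)/(a+1).$$
Summability forces $\xi<1$. The $Y_i$ are Poisson if $\xi=0$, and negative binomial with shapes $r_i(0)/\xi$ otherwise. So $X$ has the law that arises in (iii) or (iv). By (8), this law determines the law of $n$ and all moments of $\pi$, hence the law of $\pi$. □

We turn to two boxes. For $z\in(0,1]^2$ let
$$R_G(z)=\frac{G(z)-G(\beta_1z_1,z_2)}{G(z)-G(z_1,\beta_2z_2)},\qquad R(k)=R_G(\beta_1^{k_1},\beta_2^{k_2})=\frac{d_1(k)}{d_2(k)}.$$
Box 1 is most inviting when $R(k)\ge c_1/c_2$, and (5) becomes
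$$R(k+e_1)\le R(k)\le R(k+e_2)\quad\text{for all } k.\tag{11}$$

Let $E_z$ denote expectation after reweighting by $z_1^{X_1}z_2^{X_2}/G(z)$. Put $a=1-\beta_1^{X_1}$, $b=1-\beta_2^{X_2}$ and $W=a-R_G(z)\,b$. Then $E_zW=0$. A search of box 1 or box 2 multiplies the weight by $1-a$ or $1-b$, respectively. Therefore
$$\begin{aligned}\operatorname{sign}\,[R_G(\beta_1z_1,z_2)-R_G(z)]&=-\operatorname{sign}E_z(aW),\\ \operatorname{sign}\,[R_G(z_1,\beta_2z_2)-R_G(z)]&=-\operatorname{sign}E_z(bW).\end{aligned}\tag{12}$$

The next proof extends the association argument of [1, Theorem 2], which treats $f(s)=s^n$ with $n$ fixed.

**THEOREM 2.** *Let $m=2$, let $n$ be independent of $\pi$, and let $f(s)=Es^n$ be log-concave on $(0,1]$. Then, for every prior, every $\beta$ and every $z\in(0,1]^2$,*
$$R_G(\beta_1z_1,z_2)<R_G(z)<R_G(z_1,\beta_2z_2).\tag{13}$$
*In particular, every most-inviting strategy is optimal for every $(\alpha,c)$.*

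PROOF. Put $s=\pi\cdot z$ and $y_i=\alpha_i\pi_iz_i$. Log-concavity gives
$$E_z(\beta_1^{X_1}\beta_2^{X_2}\mid\pi)=\frac{f(s-y_1-y_2)}{f(s)}\le\frac{f(s-y_1)}{f(s)}\cdot\frac{f(s-y_2)}{f(s)}.$$
The factors on the right are $E_z(\beta_i^{X_i}\mid\pi)$ for $i=1,2$.

We claim that the first factor is nonincreasing in $\pi_1$. Write $s=z_2+\pi_1w$ and $s'=s-y_1=z_2+\pi_1v$, where $v=\beta_1z_1-z_2<w=z_1-z_2$. With $\varphi=f'/f$, the logarithmic derivative of the factor is $\varphi(s')v-\varphi(s)w$. The function $\varphi$ is positive and nonincreasing. The function $s\varphi(s)$ is nondecreasing, being the mean of $n$ under the weight $s^n$. If $v\le0$, then $\varphi(s')v\le\varphi(s)v\le\varphi(s)w$. If $v>0$, then
$$\varphi(s')v\le s\varphi(s)\frac{v}{z_2+\pi_1v}\le s\varphi(s)\frac{w}{z_2+\pi_1w}=\varphi(s)w.$$
This proves the claim. By symmetry, the second factor is nondecreasing in $\pi_1$.

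Oppositely monotone functions of $\pi_1$ have nonpositive covariance. It follows that $E_z(ab)\le E_za\,E_zb$. Since $R_G(z)=E_za/E_zb$,
$$E_z(aW)\ge E_za^2-(E_za)^2>0.$$
The last inequality is strict because $0<P(X_1=0)<1$. Now (12) gives the first half of (13), and symmetry gives the second. Lemma 1 completes the proof. □

To prove that (11) is necessary, we need to know that two most-inviting strategies which separate at a tie must meet again.

**LEMMA 6.** *Let $m=2$. For any joint law of $(n,\pi)$ and any $(\alpha,c)$, any two most-inviting strategies pass through infinitely many common states.*

PROOF. Let $n_i$ be the least $N$ with $P(n=N,\ \pi_i>0)>0$. Then $P(X=n_ie_i)>0$, and every $x$ in the support of $X$ satisfies $x_1/n_1+x_2/n_2\ge1$. Let $G_0$ consist of the terms of $G$ for which equality holds.

If $n_1\ne n_2$, then $G_0$ is a positive combination of $z_1^{n_1}$ and $z_2^{n_2}$, and it plainly satisfies (13). If $n_1=n_2$, then $G_0$ is a multiple of the generating function of a model with fixed $n$, and it satisfies (13) by Theorem 2.

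Put $t_i=z_i^{n_i}$, $t=\max(t_1,t_2)$ and $\tau=\log(t_1/t_2)$. At a state $k$ these are evaluated at $z_i=\beta_i^{k_i}$. We have $d_1\ge\gamma t_1$ for a constant $\gamma>0$. Each monomial of $G$ that contains $z_2$ is at most $t(t_2/t)^{1/n_2}$, and hence so is $d_2$. Thus $R\to\infty$ uniformly as $\tau\to\infty$. Similarly, $R\to0$ as $\tau\to-\infty$. A search of box 1 lowers $\tau$ by a fixed amount, and a search of box 2 raises it by a fixed amount. So $\tau$ stays bounded along every most-inviting strategy. In particular, both boxes are searched infinitely often.

Next, $0\le G-G_0\le t^{1+1/(n_1n_2)}$. In any strip $|\tau|\le K$, the numerator and denominator of $R_{G_0}$ are at least a constant multiple of $t$. Hence $R_G/R_{G_0}\to1$ uniformly in the strip as $t\to0$. By homogeneity, $R_{G_0}$ is a continuous function of $\tau$ alone. Compactness and (13) for $G_0$ now show that (11) holds strictly at all but finitely many states of any strip.

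Suppose that two most-inviting strategies never meet after some stage. After relabelling them, their states at each later stage are $u$ and $v=u+j(e_1-e_2)$ with $j\ge1$. The integer $j$ is bounded, since both stay in a strip. At late stages, the strict form of (11) in a wider strip gives
$$R(v)<R(v+e_2)<R(u).$$
So whenever box 1 is searched at $v$, it is also searched at $u$. Thus $j$ is eventually nonincreasing, hence eventually constant, and from then on the two strategies make the same searches. At some late stage both search box 2 and then box 1. This requires $R(u)\le c_1/c_2\le R(v+e_2)$, a contradiction. □

**THEOREM 3.** *Let $m=2$. For any joint law of $(n,\pi)$, the most-inviting strategy is universally optimal if and only if (11) holds for every $\beta\in(0,1)^2$. In that case all most-inviting strategies are optimal.*

PROOF. Sufficiency and the last assertion follow from Lemma 1.

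Assume universal optimality, and suppose that (11) fails. Among all failing pairs $(\beta,k)$ take one with $k_1+k_2$ minimal. By symmetry we may assume that
$$R(k+e_1)>R(k).$$
This holds on a nonempty open set of $\beta$. At $z=(\beta_1^{k_1},\beta_2^{k_2})$, formula (12) gives $E_z(aW)<0$. Then $R(k)E_z(bW)=E_z(aW)-E_zW^2<0$. So on the same open set
$$R(k+e_2)>R(k).$$

Let $x\ge y+e_1$ be states, and let $\beta_1\to0$ with $\beta_2$ fixed. By (2) and (3), $d_1(x)/d_1(y)\to0$, while $d_2(x)/d_2(y)$ stays bounded away from zero. From this and the symmetric statement, none of the following analytic functions of $\beta$ vanishes identically:

- $R(x)-R(y)$, for distinct states $x\ge y$;
- $\Phi_\Omega=\sum_{x\in\Omega}\big[d_1(x)/d_1(k)-d_2(x)/d_2(k)\big]$, for finite nonempty $\Omega\subset\{x:x\ge k+e_1\}$.

There are countably many of these functions, and each has a null zero set. Fix $\beta$ in our open set at which none of them vanishes, and take $c_i=d_i(k)$.

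Let $x\le k$ with $x\ne k$. By the minimality of $k$ and the choice of $\beta$, we have $R(x)<R(k)$ if $x_1=k_1$, and $R(x)>R(k)$ if $x_2=k_2$. Every most-inviting strategy therefore passes through $k$, and its only tie occurs there. So there are exactly two such strategies, $S^1$ and $S^2$, where $S^i$ searches box $i$ at $k$.

Both are optimal. To see this, fix $N$ and lower $c_i$ slightly. Every most-inviting strategy for the new costs agrees with $S^i$ for $N$ stages, and one of these strategies is optimal. Hence the $N$th partial sum of $C(S^i)$ at the new costs is at most the original optimal cost. Let the perturbation tend to zero, and then let $N\to\infty$.

From $k$, the strategy $S^1$ continues with $1,1$, and $S^2$ continues with $2,1$. By Lemma 6 they meet again. After their first such meeting they coincide, as there are no further ties. The two lattice paths thus enclose finitely many unit squares. The lower left corners of these squares form a set $\{k\}\cup\Omega$, where $k+e_1\in\Omega\subset\{x:x\ge k+e_1\}$. Apply (4) once to each square. The square at $k$ contributes zero, so
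$$C(S^2)-C(S^1)=c_1c_2\,\Phi_\Omega\ne0.$$
This contradicts the optimality of both strategies. □

**REMARK 4.** For degenerate $\pi$, Theorems 2 and 3 may overlap with the two-box results of [2] and [9]. We claim no novelty for that special case.

## 3. Examples.

All three examples use Dirichlet priors.

**EXAMPLE 1 (the conjecture of [1]).** Let $\pi$ be Dirichlet, and let $n$ given $\pi$ be $pp(\lambda)$ for a constant $\lambda>0$.

If $m\ge3$, this law is not listed in Corollary 1, whatever $\lambda$ and the Dirichlet parameters may be. By Theorem 1, there is a nonempty open set of $(\alpha,c)$ on which no most-inviting strategy is optimal.

If $m=2$, then $f(s)=(e^{\lambda s}-1)/(e^\lambda-1)$ and
$$(\log f)''(s)=-\lambda^2e^{\lambda s}/(e^{\lambda s}-1)^2<0.$$
By Theorem 2 the conjecture is true in this case, and the prior need not be Dirichlet.

**EXAMPLE 2 (the correct Dirichlet model).** By Corollary 1(iv), a Dirichlet prior gives universal optimality when $n$ is an independent zero-truncated negative binomial variable with shape $\sum_i\nu_i$. For $m\ge3$, the only other independent $n$ with this property is $n=1$. By (10), it is optimal to search a box that maximizes
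$$\frac1{c_i}\left[1-\left(\frac{1-\xi\beta_i^{k_i}}{1-\xi\beta_i^{k_i+1}}\right)^{\nu_i}\right].$$
For the uniform prior on the simplex, this amounts to maximizing
$$\frac{\alpha_i\beta_i^{k_i}}{c_i\,(1-\xi\beta_i^{k_i+1})}.$$
As $\xi\to0$ we recover the classical rule for one object.

**EXAMPLE 3 (equal costs).** Example 3 of [1] shows that, with equal costs, the most-inviting strategy need not maximize the probability of a detection within two searches. Whether it still minimizes the expected cost was left open. It need not.

Take $m=3$, $n=2$, $c_i=1$ and $\alpha=(0.95,\,0.45,\,0.45)$, and let $\pi$ be Dirichlet$(1,2,2)$. Then
$$30\,G(z)=(z_1+2z_2+2z_3)^2+z_1^2+2z_2^2+2z_3^2.$$
The table gives the exact values of $30\,Q(k+e_i)$. The most-inviting boxes are those with the smallest entry in the row.

| $k$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| $(0,0,0)$ | 20.405 | 20.415 | 20.415 |
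| $(1,0,0)$ | 20.0200125 | 12.53 | 12.53 |
| $(1,1,0)$ | 12.2305125 | 9.2345375 | 6.275 |

Up to the symmetry between boxes 2 and 3, every most-inviting strategy begins with $1,2,3$. These searches contribute $(30+20.405+12.53)/30$ to its cost. Since $30\,Q(0,1,1)=12.45$, the order $2,3,1$ contributes $(30+20.415+12.45)/30$ and reaches the same state. It saves $7/3000$.

## 4. Concluding remarks.

Theorems 1 and 3 together show that, for every $m$, universal optimality is equivalent to the validity of (5) for all $\alpha$. The interchange argument thus covers every case in which the most-inviting strategy is universally optimal.

Apart from Lemma 5, the proof of Theorem 1 uses only one property of the multinomial model: each box has positive probability of being the only occupied box. The theorem therefore holds for every nonzero random count vector with this property, once "mixed Poisson" is dropped from the definition of Type B.

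Our necessary conditions use the freedom to vary both $\alpha$ and $c$. We have not characterized optimality for one prescribed $\alpha$, or for equal costs and arbitrary $\alpha$. The equal-cost class contains every degenerate $\pi$ (see [1, Example 3]), so for $m\ge3$ it is strictly larger than the class of Theorem 1. By Example 3 it does not contain all Dirichlet priors.
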